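# A sharp bound on the accuracy of elemental sets in regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that $K$ uniformly drawn sets of $p$ cases are fitted exactly. Let the errors be iid scale mixtures of centered normals, and let $\psi(t)=E\exp(-e_1^2/2t^2)$. For every full rank design and all $n$, $p$ and $K$, the chance that some fit has $\|\boldsymbol X(\boldsymbol b-\boldsymbol\beta)\|^2/(n-p+1)\le(1-\epsilon)t^2$ is at most $K\psi(t)^p/\sqrt\epsilon$. Normal predictors attain the threshold $K\psi(t)^p=1$, constant included, if $p,K\to\infty$, $K^{1/p}=o(n/p)$ and the error law meets mild regularity conditions. For $N(0,\sigma^2)$ errors, the smallest mean squared error that any design allows in this range is asymptotic to $\sigma^2/(K^{2/p}-1)$.

**KEY WORDS:** Basic Resampling; High Dimension; Lower Bound; RANSAC; Robust Regression.

## 1 Introduction

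Let the data follow the linear model

$$\boldsymbol Y=\boldsymbol X\boldsymbol\beta+\boldsymbol e, \tag{1}$$

in which the $n\times p$ design $\boldsymbol X$ has rank $p$ and rows $\boldsymbol x_i^T$. An elemental set $J$ consists of $p$ cases, and its fit is $\boldsymbol b_J=\boldsymbol X_J^{-1}\boldsymbol Y_J$. Basic resampling (Rousseeuw 1984) and RANSAC (Fischler and Bolles 1981) draw sets $J_1,\dots,J_K$ at random and keep the fit that a robust criterion prefers. No criterion can do better than $\boldsymbol b_o$, the drawn fit nearest to $\boldsymbol\beta$.

For fixed $p$, and under conditions on the predictors and errors, the rate of $\boldsymbol b_o$ is known. Hawkins and Olive (2002) showed that it is at most $K^{1/p}$, and Olive and Hawkins (2007) proved that $\|\boldsymbol b_o-\boldsymbol\beta\|=O_P(K^{-1/p})$. The constants in these statements depend on $p$ and on the design. Since $K^{-1/p}>0.75$ when $K=10^6$ and $p=50$, the constants matter more than the rate. This paper determines how much the most favorable design can achieve.

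Distances will be measured on the scale of the fitted values, which does not depend on the parametrization. For a target $\boldsymbol c\in\mathbb R^p$, put

$$D_K(\boldsymbol c)=\min_{h\le K}\frac{\|\boldsymbol X(\boldsymbol b_{J_h}-\boldsymbol c)\|}{\sqrt m},\qquad m=n-p+1, \tag{2}$$

and let $D_K=D_K(\boldsymbol\beta)$. A singular draw counts toward $K$ and is assigned distance $\infty$. If $n\ge2p$ and the eigenvalues of $\boldsymbol X^T\boldsymbol X/n$ are at most $C$, then $\|\boldsymbol b_o-\boldsymbol\beta\|\ge D_K/\sqrt{2C}$. Define $\psi$, and for $K\ge2$ define $t_*$, by

$$\psi(t)=E\exp(-e_1^2/2t^2),\qquad K\psi(t_*)^p=1. \tag{3}$$

For normal scale mixture errors, Section 2 gives a finite sample inequality that holds for every design. Section 3 gives a converse for normal predictors. Under the conditions listed in the abstract, they show that $D_K\ge(1-o_P(1))t_*$ for every sequence of designs, while $D_K/t_*\to1$ in probability for normal predictors. For errors of finite variance,

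$$t_*^2\sim\frac{p\,\mathrm{Var}(e_1)}{2\log K}\qquad\text{when }\log K=o(p).$$

Thus, if $K$ is subexponential in $p$, the error of the best fit diverges for every design, even without outliers. The results concern the elemental fits themselves, and not later refinements such as concentration steps.

The closest bounds that are uniform over designs concern expected risk. Mourtada (2022) showed that least squares on $h$ random cases has expected excess risk at least $\sigma^2p/(h-p+1)$, so that normal predictors are nearly the easiest when $h-p$ is large. Holzmüller (2021) extended the bound to $h<p$. A lower bound on the mean does not limit the best of $K$ fits, which is governed by events of probability $1/K$. Muthukumar, Vodrahalli, Subramanian and Sahai (2020) gave lower bounds in probability for interpolating fits, under conditions on the predictors. Theorem 2 below controls the whole lower tail and needs no such conditions.

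## 2 The limits of elemental sets

The lower bound rests on two assumptions, neither of which restricts the design.

(B1) The errors are $e_i=\sigma_iZ_i$, where the $\sigma_i>0$ are iid, the $Z_i$ are iid $N(0,1)$, and the two sequences and $\boldsymbol X$ are independent.

(B2) The draws are independent of the data, and each $J_h$ is uniform on the $\binom np$ elemental sets.

Condition (B1) covers normal, contaminated normal, $t$, Cauchy, Laplace and logistic errors (see Andrews and Mallows 1974). It gives $\psi(t)=E(1+\sigma_1^2/t^2)^{-1/2}$, which increases continuously from 0 to 1. Condition (B2) allows dependence among the draws, so it includes a search of all elemental sets in random order. Throughout this section we condition on $\boldsymbol X$.

Let $\boldsymbol H=\boldsymbol X(\boldsymbol X^T\boldsymbol X)^{-1}\boldsymbol X^T$, and let $\boldsymbol H_R$ be its principal submatrix on a list $R$ of cases. An empty determinant equals one. If $\boldsymbol X_J$ is nonsingular and $\boldsymbol w=\boldsymbol Y_J-\boldsymbol X_J\boldsymbol c$, then

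$$\|\boldsymbol X(\boldsymbol b_J-\boldsymbol c)\|^2=\boldsymbol w^T\boldsymbol H_J^{-1}\boldsymbol w. \tag{4}$$

The first step in the following proof is a determinant identity familiar from volume sampling (see Dereziński and Warmuth 2018).

**Lemma 1.** *Let $J$ be a uniformly drawn ordered list of $p$ distinct cases. Fix $\boldsymbol S=\mathrm{diag}(s_1,\dots,s_p)$ and $\lambda>0$. Let $\Delta_J=\det(\boldsymbol I+\lambda m^{-1}\boldsymbol S\boldsymbol H_J^{-1}\boldsymbol S)$, with $\Delta_J=\infty$ if $\boldsymbol H_J$ is singular. Then*

$$E(1/\Delta_J)\le1/G(\lambda),\qquad\text{where}\quad G(\lambda)=\sum_{T\subseteq\{1,\dots,p\}}a_T,\quad a_T=\frac{\lambda^{|T|}}{|T|!}\prod_{i\in T}s_i^2 .$$

**Proof.** Write $\boldsymbol H=\boldsymbol U\boldsymbol U^T$ with $\boldsymbol U^T\boldsymbol U=\boldsymbol I_p$. If $|R|=r<p$ and $\boldsymbol H_R$ is nonsingular, then $\det\boldsymbol H_{R\cup i}/\det\boldsymbol H_R$ is the squared distance of row $i$ of $\boldsymbol U$ from the span of the rows in $R$. These squared distances add up to the trace of a projection of rank $p-r$. Hence

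$$\sum_{i\notin R}\det\boldsymbol H_{R\cup i}=(p-r)\det\boldsymbol H_R. \tag{5}$$

Both sides vanish if $\boldsymbol H_R$ is singular.

For $|T|=k$, let $J\setminus T$ be the list $J$ with the positions in $T$ deleted. Put

$$\xi_T=\frac{m^k}{k!}\,\frac{\det\boldsymbol H_J}{\det\boldsymbol H_{J\setminus T}},$$

with $\xi_T=0$ if $\boldsymbol H_J$ is singular. Condition on $J\setminus T$ and draw the other $k$ cases one at a time. Applying (5) $k$ times gives

$$E\xi_T\le\frac{m^k}{k!}\cdot\frac{k!}{m(m+1)\cdots(m+k-1)}\le1 .$$

If $\boldsymbol H_J$ is nonsingular, Jacobi's identity says that the principal minor of $\boldsymbol H_J^{-1}$ on $T$ is $\det\boldsymbol H_{J\setminus T}/\det\boldsymbol H_J$. Expanding $\Delta_J$ in principal minors therefore gives $\Delta_J=\sum_Ta_T/\xi_T$. By the Cauchy–Schwarz inequality,

$$1/\Delta_J\le G(\lambda)^{-2}\sum_Ta_T\xi_T .$$

This also holds if $\boldsymbol H_J$ is singular. Now take expectations. QED

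**Theorem 2.** *Under (B1) and (B2), for every design of rank $p$, every $K\ge1$, every fixed $\boldsymbol c$, and all $t>0$ and $0<\epsilon<1$,*

$$P\big(D_K(\boldsymbol c)^2\le(1-\epsilon)t^2\big)\le\frac{K\psi(t)^p}{\sqrt\epsilon}. \tag{6}$$

**Proof.** By the union bound we may take $K=1$. List the drawn set in random order as $J=(j_1,\dots,j_p)$, and let $s_i=\sigma_{j_i}$. Then $\boldsymbol s=(s_1,\dots,s_p)$ is an iid sample of scales, independent of $J$.

Given $J$ and $\boldsymbol s$, the vector $\boldsymbol w$ in (4) is normal with covariance $\boldsymbol S^2$. In the normal integral below a nonzero mean contributes a factor of at most one, so

$$E\big[\exp(-\lambda D_1(\boldsymbol c)^2/2)\mid J,\boldsymbol s\big]\le\Delta_J^{-1/2}. \tag{7}$$

Let $P_{\boldsymbol s}=P(D_1(\boldsymbol c)^2\le(1-\epsilon)t^2\mid\boldsymbol s)$. Markov's inequality, Jensen's inequality and Lemma 1 give

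$$P_{\boldsymbol s}^2\,G(\lambda)\le\exp\{\lambda(1-\epsilon)t^2\}\qquad\text{for every }\lambda>0 .$$

Multiply by $t^2\exp(-\lambda t^2)$ and integrate over $\lambda>0$. This replaces $\lambda^k/k!$ by $t^{-2k}$, and so

$$P_{\boldsymbol s}^2\prod_{i=1}^p(1+s_i^2/t^2)\le1/\epsilon .$$

Thus $P_{\boldsymbol s}\le\epsilon^{-1/2}\prod_i(1+s_i^2/t^2)^{-1/2}$. Averaging over $\boldsymbol s$ yields (6). QED

As an illustration, take $N(0,\sigma^2)$ errors and ask for an even chance that $D_K\le\sigma/2$. Using $\epsilon=1/16$ in (6) shows that $K\ge4.75^{p/2}/8$. Whatever the design and sample size, more than 700,000 draws are needed for $p=20$, and more than $10^{16}$ for $p=50$.

Next let each error, with probability $\gamma$, have its scale replaced by a value tending to infinity. Then

$$\psi(t)^{-p}\to(1-\gamma)^{-p}\,(1+\sigma^2/t^2)^{p/2}.$$

The first factor is the usual number of draws needed to find a clean set (Fischler and Bolles 1981). It is well known that a clean set can give a poor fit (Chum, Matas and Kittler 2003). The second factor measures that additional cost.

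A bound of the same form, with a smaller scale, holds for arbitrary bounded densities. Below, $\mathrm e=\exp(1)$.

**Corollary 3.** *Assume (B2). Suppose that, given $\boldsymbol X$, the responses are independent with densities bounded by $M$. Then (6) holds with $\psi(t)$ replaced by $(1+\sigma^2/t^2)^{-1/2}$, where $\sigma^2=1/(2\pi\mathrm eM^2)$.*

**Proof.** Rescale so that $\sigma=1$. It suffices to prove (7) with $\boldsymbol S=\boldsymbol I$. We use the geometric Brascamp–Lieb inequality (Ball 1989): if unit vectors $\boldsymbol u_i$ and weights $a_i>0$ satisfy $\sum a_i\boldsymbol u_i\boldsymbol u_i^T=\boldsymbol I$, then

$$\int\prod g_i(\boldsymbol u_i^T\boldsymbol z)^{a_i}\,d\boldsymbol z\le\prod\Big(\int g_i\Big)^{a_i}$$

for all integrable $g_i\ge0$.

Let $\boldsymbol A=\lambda m^{-1}\boldsymbol H_J^{-1}$ and $\boldsymbol B=(\boldsymbol I+\boldsymbol A)^{-1/2}$. Write the rows of $\boldsymbol B$ as $\sqrt{a_i}\,\boldsymbol u_i^T$, with unit vectors $\boldsymbol u_i$ and $0<a_i\le1$. Let $\sum d_j\boldsymbol v_j\boldsymbol v_j^T$ be the spectral decomposition of $\boldsymbol{BAB}=\boldsymbol I-\boldsymbol B^2$. Then

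$$\sum a_i\boldsymbol u_i\boldsymbol u_i^T+\sum d_j\boldsymbol v_j\boldsymbol v_j^T=\boldsymbol I,\qquad\sum d_j=\sum(1-a_i).$$

Let $f_i$ be the density of $w_i$, so that $\int f_i^{1/a_i}\le M^{1/a_i-1}$. The substitution $\boldsymbol w=\boldsymbol{Bz}$ gives

$$
\begin{aligned}
E\exp(-\boldsymbol w^T\boldsymbol A\boldsymbol w/2)&=\det\boldsymbol B\int\prod_if_i(\sqrt{a_i}\,\boldsymbol u_i^T\boldsymbol z)\prod_j\exp\{-d_j(\boldsymbol v_j^T\boldsymbol z)^2/2\}\,d\boldsymbol z\\
&\le\det\boldsymbol B\,\prod_ia_i^{-a_i/2}(2\pi M^2)^{(1-a_i)/2}.
\end{aligned}
$$

Since $2\pi M^2=1/\mathrm e$ and $-a\log a\le1-a$, the last expression is at most $\det\boldsymbol B=\Delta_J^{-1/2}$. QED

Exhaustive search has $K=\binom np\le(\mathrm en/p)^p$. Hence, for bounded densities and in the distance (2), no design improves on the order $n^{-1}$ in Theorems 1 and 5 of Olive and Hawkins (2007).

Two examples show the roles of the assumptions in Theorem 2. First, take a balanced one-way layout with $N(0,\sigma^2)$ errors, $p\to\infty$ and $p=o(n)$. A single set containing one case from each group has $D_1^2\to\sigma^2$ in probability. Thus a sampling scheme adapted to the design can escape the bound.

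Second, (6) needs some condition on the shape of the errors. Let $e_i=\pm1$, let $n/16$ rows be iid $N_p(\boldsymbol0,16\boldsymbol I)$, and let the other rows be zero. By the chi-square fact recalled in the proof of Lemma 5,

$$\lim_{n\to\infty}P(D_1\le1/4)=16^{-p}P(\chi_1^2\ge p),$$

which exceeds $\exp(-3.3p)$ for large $p$. With $\psi$ from (3), $t=1/3$ and $\epsilon=7/16$, the right side of (6) would be less than $2\exp(-4.5p)$.

## 3 A design that attains the bound

The converse uses one more assumption.

(B3) The $\boldsymbol x_i$ are iid $N_p(\boldsymbol0,\boldsymbol I)$, and $J_1,\dots,J_K$ are independent.

The difficulty is that $K$ may be far larger than $n$, so the fits share cases and are dependent. We must show that the proportion of accurate sets in a typical sample is not much smaller than its expectation. The next lemma does this for any law of $p$ cases that can be generated cheaply by rejection sampling. Its last step is the standard planting argument. Bounding the second moment of a randomly permuted product law through symmetric polynomials is an idea found, in a more refined form, in Han and Niles-Weed (2024).

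**Lemma 4.** *Let $z_1,\dots,z_n$ be iid with law $\mu$, where $n>p$. Let $Q$ be a law on $p$-tuples whose successive conditional densities with respect to $\mu$ satisfy*

$$q_k(\,\cdot\mid z_1,\dots,z_{k-1})\le M_k=M_k(z_1,\dots,z_{k-1}).$$

*Suppose that $u=E_Q\sum_kM_k$ is finite, and put $v=E_Q\sum_k\sqrt{M_k-1}$. Let $L=\prod_kq_k$, and let $\bar L$ be the average of $L$ over all ordered lists of $p$ distinct cases. For $0<\delta<1$ and $\kappa=v^2/\{\delta^2(n-p)\}$,*

$$P\big(\bar L\le\delta^2\exp(-\kappa)\big)\le2u/n+2\delta .$$

**Proof.** Extend the data to an infinite iid sequence and scan it in order. At stage $k$, accept the current case with probability $q_k/(2M_k)$, computed from the $k-1$ cases already accepted. An acceptance ends the stage. The accepted tuple $\boldsymbol a$ has law $Q$. Given $\boldsymbol a$, the number $R_k$ of rejections at stage $k$ has mean $2M_k-1$.

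Given $\boldsymbol a$ and all the $R_k$, the other cases are independent. Those not scanned have law $\mu$, and those rejected at stage $k$ have density $1+h_k$, where

$$h_k=\frac{1-q_k}{2M_k-1},\qquad\int h_k\,d\mu=0,\qquad\|h_k\|_2\le\frac{\sqrt{M_k-1}}{2M_k-1}.$$

By Markov's inequality, the event

$$F=\Big\{p+\sum R_k\le n,\ \ \sum R_k\|h_k\|_2\le v/\delta\Big\}$$

fails with probability at most $2u/n+\delta$.

On $F$, put the $N=n-p$ unaccepted cases among $z_1,\dots,z_n$ in random order. Let $g_1,\dots,g_N$ consist of $R_k$ copies of each $h_k$, followed by zeros. Given $\boldsymbol a$ and the $R_k$, the shuffled cases have density

$$\Lambda(y_1,\dots,y_N)=\operatorname{ave}_\nu\prod_j\{1+g_{\nu(j)}(y_j)\}$$

with respect to $\mu^N$, where $\nu$ runs over all permutations.

Let $\alpha_j=\|g_j\|_2$, let $\bar\alpha$ be their mean, and let $S_l$ be their $l$th elementary symmetric polynomial. Each factor $1+\int g_ig_j\,d\mu=\int(1+g_i)(1+g_j)\,d\mu$ is nonnegative. Hence the Cauchy–Schwarz inequality and Maclaurin's inequality $S_l\le\binom Nl\bar\alpha^l$ give

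$$
\begin{aligned}
\int\Lambda^2d\mu^N&=\operatorname{ave}_\nu\prod_j\Big(1+\int g_jg_{\nu(j)}\,d\mu\Big)\le\operatorname{ave}_\nu\prod_j(1+\alpha_j\alpha_{\nu(j)})\\
&=\sum_{l=0}^N S_l^2\Big/\binom Nl\le(1+\bar\alpha^2)^N\le\exp(\kappa).
\end{aligned}
$$

The event $B=\{\bar L\le\delta^2\exp(-\kappa)\}$ does not depend on the order of the $n$ cases. Let $B_{\boldsymbol a}$ be its section when the first $p$ cases equal $\boldsymbol a$. By symmetry,

$$E_Q\,\mu^N(B_{\boldsymbol a})=E[L(z_1,\dots,z_p)1_B]=E[\bar L1_B]\le\delta^2\exp(-\kappa).$$

Two more uses of the Cauchy–Schwarz inequality give

$$P(B\cap F)\le\exp(\kappa/2)\,E_Q\big[\mu^N(B_{\boldsymbol a})^{1/2}\big]\le\delta .$$

Adding $P(F^c)$ completes the proof. QED

**Lemma 5.** *Assume (B1) and (B3), and let $z_i=(\boldsymbol x_i,e_i)$. Fix $t>0$ and $0<\epsilon<1$, and write $\psi=\psi(t)$ and $\tau^2=t^2/(1-\epsilon)$. There is a law $Q$ as in Lemma 4 such that $L=0$ unless the fit to the $p$ cases is within Euclidean distance $\tau$ of $\boldsymbol\beta$, and*

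$$L\le\frac2{\epsilon\psi^p},\qquad u\le\frac{4p}{\epsilon\psi},\qquad v^2\le\frac{8p^2(1-\psi)}\psi+\frac4{\epsilon\psi}. \tag{8}$$

**Proof.** Recall that if $\boldsymbol A$ is an $l\times d$ standard normal matrix with $l\le d$, then the shortest solution of $\boldsymbol{A\theta}=\boldsymbol y$ has squared length distributed as $\|\boldsymbol y\|^2/\chi^2_{d-l+1}$. To see this, rotate $\boldsymbol y$ onto the first axis. The reciprocal of $[(\boldsymbol{AA}^T)^{-1}]_{11}$ is the squared distance of the first row from the span of the others.

Let $\boldsymbol\theta_k$ be the shortest solution of $\boldsymbol x_i^T\boldsymbol\theta=e_i$ for $i\le k$, and let $r_k=\|\boldsymbol\theta_k\|$. Then $0=r_0\le r_1\le\dots\le r_p$, and $r_p$ is the distance of the elemental fit from $\boldsymbol\beta$. The vector $\boldsymbol\theta_k$ lies in the span of $\boldsymbol x_1,\dots,\boldsymbol x_k$. Apply the fact above in the orthogonal complement of this span. Given $z_1,\dots,z_k$, for $k<j\le p$,

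$$r_j^2=r_k^2+V^{-1}\sum_{i=k+1}^j\eta_i^2,\qquad\eta_i=e_i-\boldsymbol x_i^T\boldsymbol\theta_k, \tag{9}$$

where the $\eta_i$ are iid and $V\sim\chi^2_{p-j+1}$ is independent of them. Given also $\sigma_i$, the variable $\eta_i$ is $N(0,\sigma_i^2+r_k^2)$. So for $s>0$,

$$E\big[\exp(-\eta_i^2/2s^2)\mid z_1,\dots,z_k\big]=\frac{s}{\sqrt{s^2+r_k^2}}\;\psi\Big(\sqrt{s^2+r_k^2}\Big). \tag{10}$$

*The first $p-1$ cases.* Let $\rho_k=(1-r_k^2/t^2)_+^{1/2}$. Use (9) with $j=p-1$, the formula $P(\chi_2^2>x)=\exp(-x/2)$, and (10) with $s=t\rho_k$. For $0\le k\le p-1$, they give

$$\phi_k:=P(r_{p-1}<t\mid z_1,\dots,z_k)=(\psi\rho_k)^{p-1-k}\,1\{r_k<t\}.$$

Under $Q$, condition the first $p-1$ cases on $r_{p-1}<t$. Since $\rho_k\le\rho_{k-1}$, on the histories that $Q$ charges we have

$$q_k=\phi_k/\phi_{k-1}\le M_k:=1/(\psi\rho_{k-1}),\qquad1\le k\le p-1 .$$

*The last case.* Given the first $p-1$ cases, condition the last on $r_p\le\tau$. Let $s^2=\tau^2-r_{p-1}^2$, so that $\epsilon\tau^2\le s^2\le\tau^2$. Polar coordinates in the plane give

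$$P(\chi_1^2\ge x)=\frac2\pi\int_0^{\pi/2}\exp\Big(-\frac{x}{2\cos^2\omega}\Big)d\omega .$$

With $\tau_\omega^2=\tau^2-s^2\sin^2\omega$, equations (9) and (10) then yield

$$P(r_p\le\tau\mid z_1,\dots,z_{p-1})=\frac2\pi\int_0^{\pi/2}\frac{s\cos\omega}{\tau_\omega}\,\psi(\tau_\omega)\,d\omega\ge\frac{2\epsilon\psi}\pi .$$

For the inequality, keep only the range $\sin^2\omega\le\epsilon$, where $t\le\tau_\omega\le\tau$. We may therefore take $M_p=2/(\epsilon\psi)$. Hence $L\le M_p/\phi_0=2/(\epsilon\psi^p)$.

*The bounds on $u$ and $v$.* Let $1\le k\le p-2$ and $d=p-k+1$. By (9), $r_k^2/t^2=W/V$, where $W=\sum_{i\le k}e_i^2/t^2$ and $V\sim\chi_d^2$ is independent of the errors. Under $Q$, the first $k$ cases have density

$$\phi_k/\phi_0=\psi^{-k}(1-W/V)_+^{d/2-1}.$$

Its product with the $\chi^2_d$ density of $V$ is proportional to

$$(V-W)_+^{d/2-1}\exp\{-(V-W)/2\}\,\exp(-W/2).$$

So under $Q$, the variable $V-W$ is $\chi_d^2$ and independent of $e_1,\dots,e_k$. These errors are iid, with density $\exp(-e_i^2/2t^2)/\psi$ relative to their original law.

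Let $A=(1+\sigma_1^2/t^2)^{-1/2}$, so that $EA=\psi$. By Jensen's inequality,

$$E_Q(e_i^2/t^2)=E[A(1-A^2)]/\psi\le1-\psi^2 .$$

Since $\rho_k^{-2}=1+W/(V-W)$ and $E(1/\chi_d^2)=1/(d-2)$,

$$E_Q\,\rho_k^{-2}\le1+\frac{k(1-\psi^2)}{p-k-1}.$$

Also $\rho_0=1$. Put $c_k=p/(p-k)\ge1$. For $1\le k\le p-1$, it follows that

$$E_QM_k^2\le1+c_k(\psi^{-2}-1)\le\min\big\{c_k\psi^{-2},\ [1+c_k(\psi^{-1}-1)]^2\big\}.$$

Thus $E_QM_k\le\sqrt{c_k}/\psi$ and $E_Q\sqrt{M_k-1}\le\sqrt{c_k(1-\psi)/\psi}$. Because $\sum_{k<p}\sqrt{c_k}\le2p$,

$$u\le\frac{2p}\psi+\frac2{\epsilon\psi},\qquad v\le2p\sqrt{\frac{1-\psi}\psi}+\sqrt{\frac2{\epsilon\psi}},$$

and (8) follows. QED

**Theorem 6.** *Assume (B1)–(B3). Let $t>0$ and $0<\epsilon,\delta<1$. If*

$$n\psi(t)\ge\frac{16p}{\epsilon\delta^2}\qquad\text{and}\qquad K\psi(t)^p\ge\frac4{\epsilon\delta^3}\exp\{\epsilon p(1-\psi(t))\}, \tag{11}$$

*then $P\big(\|\boldsymbol b_o-\boldsymbol\beta\|^2\le t^2/(1-\epsilon)\big)\ge1-4\delta$.*

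**Proof.** Apply Lemma 4 to the law in Lemma 5. The first condition in (11) gives $n-p\ge n/2$. With (8), it also gives

$$2u/n\le\delta,\qquad\kappa\le\epsilon p(1-\psi)+1/2 .$$

The proportion of elemental fits within $\tau$ of $\boldsymbol\beta$ is at least $\epsilon\psi^p\bar L/2$. With probability at least $1-3\delta$, this exceeds

$$\frac{\epsilon\delta^2\psi^p}{2\sqrt{\mathrm e}}\exp\{-\epsilon p(1-\psi)\}\ge\frac1{K\delta}.$$

Given such data, all $K$ draws miss these fits with probability at most $\exp(-1/\delta)\le\delta$. QED

To turn Theorems 2 and 6 into a limit for the error itself, $\psi$ must not be too flat.

(B4) $E(1/\sigma_1)<\infty$, and $1-\psi(t)$ is regularly varying at infinity with index $-\alpha<0$.

The first part says that the error density $f$ is bounded, because $E(1/\sigma_1)=\sqrt{2\pi}f(0)$. The second part holds whenever the variance is finite, since then $1-\psi(t)\sim\mathrm{Var}(e_1)/2t^2$. It also holds for standard Cauchy errors, where $\psi(t)=E\exp(-|Z_1|/t)$.

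**Corollary 7.** *Assume (B1), (B2) and (B4), with a fixed error law. Let $p\to\infty$ and $K\to\infty$ as $n\to\infty$, and let $t_*$ solve (3).*

*(i) For every sequence of full rank designs and every $a>1$, $P(D_K\le t_*/a)\to0$.*

*(ii) If also (B3) holds and $K^{1/p}=o(n/p)$, then $D_K/t_*\to1$ and $\|\boldsymbol b_o-\boldsymbol\beta\|/t_*\to1$ in probability.*

**Proof.** Fix $a>1$. The function

$$t\mapsto\frac{\log\psi(at)-\log\psi(t)}{1-\psi(t)}$$

is positive and continuous. As $t\to0$ it tends to $\log a$, since $\psi(t)/t\to E(1/\sigma_1)$. As $t\to\infty$ it tends to $1-a^{-\alpha}$. It is therefore bounded below by some $\zeta>0$.

Let $\ell=p\{1-\psi(t_*)\}=p(1-K^{-1/p})$. Then $\ell\ge\min(p,\log K)/2\to\infty$, and

$$K\psi(t_*/a)^p\le\exp(-\zeta\ell),\qquad K\psi(at_*)^p\ge\exp(\zeta\ell).$$

By the first inequality and Theorem 2, $P(D_K\le\sqrt{1-\epsilon}\;t_*/a)\to0$ for each fixed $\epsilon$. Since $a$ and $\epsilon$ are arbitrary, (i) follows.

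For (ii), fix $\delta$ and $\epsilon<\min(\zeta,1)$, and take $t=at_*$. Then

$$n\psi(t)/p\ge nK^{-1/p}/p\to\infty,\qquad p\{1-\psi(t)\}\le\ell .$$

So (11) holds for large $n$. Letting $a\downarrow1$ and $\epsilon,\delta\downarrow0$ gives $\|\boldsymbol b_o-\boldsymbol\beta\|\le(1+o_P(1))t_*$.

Finally, all singular values of $\boldsymbol X$ lie within $\sqrt p+x$ of $\sqrt n$ with probability at least $1-2\exp(-x^2/2)$ (Davidson and Szarek 2001, Theorem II.13). Since $p=o(n)$, it follows that $D_K/\|\boldsymbol b_o-\boldsymbol\beta\|\to1$ in probability. Together with (i), this proves (ii). QED

Solving (3) gives the following values under (B1) and (B4).

| Errors | Number of draws | $t_*$ |
|---|---|---|
| $N(0,\sigma^2)$ | $K\ge2$ | $=\sigma/\sqrt{K^{2/p}-1}$ |
| finite variance | $\log K=o(p)$ | $\sim\sqrt{p\,\mathrm{Var}(e_1)/(2\log K)}$ |
| standard Cauchy | $\log K=o(p)$ | $\sim\sqrt{2/\pi}\;p/\log K$ |
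| density $f$ | $(\log K)/p\to\infty$ | $\sim K^{-1/p}/\{\sqrt{2\pi}f(0)\}$ |

The last row has the order found by Olive and Hawkins (2007). In the range of Corollary 7, it gives the smallest constant that any design can supply. The first three rows show how much larger the error must be when $K$ is subexponential in $p$.

The condition $K^{1/p}=o(n/p)$ in (ii) cannot be weakened to $O(n/p)$. Take normal errors with $p\to\infty$ and $p=o(n)$. Part (i), applied to exhaustive search, shows that $D_K\ge(1-o_P(1))\sigma p/(\mathrm en)$ for every $K$. But $t_*\sim\sigma p/(3n)$ if $K^{1/p}\sim3n/p$. The best constant for searches this close to exhaustive is not determined here, nor is the best constant for errors outside (B1).
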